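# Escaping Saddle Points in Stochastic Relaxation Is Local Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic relaxation tunes hyper-parameters that have no hyper-gradient by optimizing a distribution over configurations. Cubic regularization drives this distribution to a second-order stationary point, with the aim of avoiding poor local optima. We determine what this guarantee is worth, for all smooth families of distributions that can concentrate on each configuration. First, for any linear class of objectives, the least number of parameters that makes every second-order stationary point globally optimal is exactly the maximum vertex degree of the polytope of the class. With pairwise interactions, this is the number of configurations minus one. Second, stochastic relaxation is equivalent to local search. A relaxation with $k$ parameters retains all local optima of a neighborhood of size $O(mk^2)$, where $m$ is the dimension of the class, and every neighborhood of size $D$ is matched by a relaxation on a compact manifold of dimension $O(D)$. Third, for $n$ binary hyper-parameters with pairwise interactions and $\mathrm{poly}(n)\le k\le 2^n$, the best achievable guarantee is a $\Theta(\log k/n)$ fraction of the range of the objective. Random search with $k$ trials has the same rate.

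## 1 Introduction

Many hyper-parameters are discrete, and many validation metrics cannot be differentiated. Stochastic relaxation handles both cases. It draws the configuration from a distribution $p_\theta$ and minimizes the expected validation loss, which is smooth in $\theta$.

Shen et al. [1] prove two facts about this approach. If the family $p_\theta$ can concentrate on each configuration, the relaxed and original problems have the same optimal value. Moreover, cubic regularization finds an $\epsilon$-second-order stationary point of the relaxed problem after training $\tilde O(\epsilon^{-3.5})$ models. Their motivation is that other methods stop at local optima with poor performance.

However, the first fact concerns global minima and the second concerns stationary points. One may hope to connect them by a better family of distributions, such as a mixture or a neural controller. In low-rank optimization, a modest number of extra parameters does remove the spurious second-order stationary points [2]. The question is how many parameters a stochastic relaxation needs for this, and what it can guarantee with fewer.

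We answer both questions without fixing the form of the family. The contributions are as follows:

- We show that the number of parameters needed to remove all spurious second-order stationary points equals the maximum vertex degree of a polytope (Theorem 3.3).
- We prove an equivalence, in both directions, between stochastic relaxation and discrete local search (Theorem 3.4).
- We find the optimal trade-off between the number of parameters and the guaranteed performance, for interactions of every fixed order (Theorem 3.5).

## 2 Related Works

### 2.1 Stochastic Relaxation

The analysis in [1], and later work on zeroth-order cubic regularization [3; 4], bound the cost of reaching a stationary point. They do not bound its objective value.

Two works on the objective value are closest to ours. Lee et al. [5] study one family of quantum circuits for Max-Cut. They relate its local optima to those of a classical flipping procedure, and remove them for generic graphs with exponentially many parameters. Caramanis et al. [6] obtain polynomial-size samplers with favorable landscapes by adding a regularizer and accepting an approximation error. Section 3.3 explains why this is consistent with our lower bounds.

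### 2.2 Benign Landscapes

Levin et al. [7] characterize when a given smooth parametrization maps second-order stationary points to stationary points of the original problem. Squaring coordinates has this property for the simplex [7; 8]. Squaring slack variables does the same for simple polytopes, on manifolds that go back to [9]. For other polytopes, squared slacks give a singular set rather than a manifold.

Several classical ideas enter our proofs. Kuiper [10] bounds the codimension of tight immersions using the Hessian at an extreme point. Banchoff [11] builds tight polyhedral surfaces around the edge graph of a polytope, and our construction is a smooth relative of his. Bounding the size of a linear matrix inequality by the degree of its determinant is standard [12]. The role of the edge graph in exact local search is also known [13].

## 3 Methodology

### 3.1 Problem Formulation

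Let $Z$ be a finite set of at least two configurations, and let $H(z)$ be the validation loss of the model trained with $z$. A *relaxation with $k$ parameters* is a family $(p_\theta)_{\theta\in\Theta}$ of distributions on $Z$. Here $\Theta$ is either $\mathbb R^k$ or a compact $k$-dimensional Riemannian manifold without boundary. The relaxed problem is

$$\min_{\theta\in\Theta}\ \mathcal J_H(\theta)=\mathbb E_{z\sim p_\theta}[H(z)].$$

The relaxation is chosen before $H$ is known, so it must serve a class of objectives. We consider

$$\mathcal H=\{z\mapsto c_0+\langle c,\phi(z)\rangle : c_0\in\mathbb R,\ c\in\mathbb R^m\}$$

for a feature map $\phi:Z\to\mathbb R^m$. After removing redundant features, $P=\operatorname{conv}\phi(Z)$ has dimension $m$. We assume that each configuration is the unique minimizer of some $H\in\mathcal H$, so configurations correspond to vertices of $P$. Let $\Delta(P)$ be the largest number of edges at a vertex.

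*Example 1: Low-order interactions.* Here $Z=Z_1\times\dots\times Z_n$, and $\mathcal H_q$ consists of sums of functions of at most $q$ hyper-parameters each. Such models of validation loss are common [14; 15]. We call $\mathcal H_1$ additive and $\mathcal H_2$ pairwise.

*Example 2: Structured choices.* Here $Z\subset\{0,1\}^n$ encodes assignments or admissible feature subsets, and $\mathcal H$ consists of additive costs.

A *neighborhood system of size $D$* assigns to each $z$ a set $N(z)\subset Z\setminus\{z\}$ with $|N(z)|\le D$. A configuration $z$ is a *local optimum* if $H(y)\ge H(z)$ for all $y\in N(z)$.

### 3.2 Proposed Method

We now turn a graph into a relaxation. Each vertex becomes a sphere with holes, and each edge becomes two tubes. The tubes narrow toward their middle. This shape creates negative curvature at the points that would otherwise be dead ends.

The input is a finite loopless multigraph of maximum degree at most $k$. Its vertices are labeled by configurations, and every configuration occurs. Write $\delta_v$ for the point mass at the label of $v$, and $H(v)$ for the loss of that label.

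**Profiles.** Let $x_0=1/(32k)$ and $0<\kappa\le x_0$. Lemma B.1 provides smooth, convex, nonincreasing functions $\tau,\hat\tau:[0,\infty)\to[0,1/16]$ with these properties:

- **(P1)** They agree on $[0,1/3]$ and equal $1/16-x$ on $[0,x_0]$.
- **(P2)** We have $\tau,\tau''>0$ on $(x_0,2/3)$ and $\tau=0$ on $[2/3,\infty)$. The same holds for $\hat\tau$ with $1/2$ in place of $2/3$.
- **(P3)** On $[1/4,\infty)$, both functions and their first derivatives have absolute value at most $\kappa$.

Put $f=1-16\tau$.

**Vertex pieces.** Give each vertex $v$ exactly $k+1$ *ports*. Each incident edge occupies one port, and the other ports are *idle*. For an occupied port $i$, let $v_i$ be the other endpoint and let $f_i=f$. For an idle port, let $v_i=v$ and $f_i(x)=16x$. The piece of $v$ and its distributions are

$$\Big\{u\in\mathbb R^{k+1}:\sum_i f_i(u_i^2)=1,\ \max_i u_i^2<\tfrac13\Big\},\qquad p_u=\delta_v+\sum_i u_i^2(\delta_{v_i}-\delta_v).\tag{1}$$

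**Tubes.** For each edge $vv'$, pair the $k$ other ports of $v$ with the $k$ other ports of $v'$. Index the pairs by $j$, and let $v_j,v'_j$ be the vertices to which the two ports lead. Give each pair a profile $\tau_j\in\{\tau,\hat\tau\}$. The pairings and profiles are chosen in Appendix B.2. For each sign $\pm$, take a tube $(s,\omega)\in(1/4,3/4)\times S^{k-1}$ with

$$p_{s,\omega}=(1-s)\delta_v+s\delta_{v'}+\sum_{j=1}^k\omega_j^2\Big[\tau_j(s)(\delta_{v_j}-\delta_v)+\tau_j(1-s)(\delta_{v'_j}-\delta_{v'})\Big].\tag{2}$$

**Gluing.** If the edge occupies port $i$ of $v$, identify the part $s<1/3$ of the tube with part of the piece of $v$ by

$$u_i=\pm\sqrt s,\qquad u_j=\sqrt{\tau(s)}\,\omega_j\quad\text{for the other ports }j.\tag{3}$$

Attach the other end to $v'$ in the same way, using $1-s$. Lemma B.2 shows that the result is a smooth relaxation on a compact $k$-dimensional manifold.

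Every distribution in (1) and (2) is supported on at most $2k$ configurations. Thus $\mathcal J_H$ and its derivatives can be computed exactly from $2k$ trained models, and cubic regularization on manifolds [16] applies.

### 3.3 Theoretical Analysis

As in [1], a point is *$\epsilon$-second-order stationary* for a function $\mathcal J$ with $\rho$-Lipschitz Hessian if $\|\nabla\mathcal J\|\le\epsilon$ and $\lambda_{\min}(\nabla^2\mathcal J)\ge-\sqrt{\rho\epsilon}$. We study the losses that this condition cannot exclude, however small $\epsilon$ is.

**Definition 3.1.** A number $h$ is a *stationary value* of $H$ if there are $\epsilon_j$-second-order stationary points $\theta_j$ of $\mathcal J_H$ with $\epsilon_j\to0$ and $\mathcal J_H(\theta_j)\to h$. A relaxation is *benign* if, for every $H\in\mathcal H$, the only stationary value is $\min_Z H$.

On a compact manifold, the stationary values are the values at exact second-order stationary points.

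**Assumption 3.2.** We use the following conditions.

- (i) Every point mass is a limit of distributions $p_\theta$.
- (ii) Every function $\theta\mapsto p_\theta(z)$ has a Lipschitz Hessian.
- (ii′) Every $\mathcal J_H$ with $H\in\mathcal H$ has a Lipschitz Hessian.

Condition (i) is the hypothesis of Lemma 3.1 in [1], and (ii′) is their Assumption 3.6(i). Condition (ii) implies (ii′). No bound on the Lipschitz constants is required.

**Theorem 3.3.** *The least number of parameters of a benign relaxation satisfying (ii′) is exactly $\Delta(P)$. It is attained on a compact manifold by a relaxation with $C^\infty$ probabilities.*

The next theorem describes relaxations of every size.

**Theorem 3.4.**

*(a) For every relaxation with $k$ parameters satisfying (i) and (ii), there is a neighborhood system of size $mk(k+1)/2$ such that, for every $H\in\mathcal H$, the loss of every local optimum is a stationary value.*

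*(b) For every neighborhood system of size $D\ge1$, there is a relaxation with $4D+1$ parameters satisfying (i) and (ii) such that, for every $H:Z\to\mathbb R$, every stationary value is the loss of a local optimum. If the system is symmetric, $2D-1$ parameters suffice and the two sets of values coincide.*

To measure performance, define the *quality* of a value $h$ for a nonconstant $H$ as

$$\frac{\max H-h}{\max H-\min H}.$$

The best configuration has quality $1$ and the worst has quality $0$. The *guarantee* of a relaxation is the infimum of the quality over all nonconstant $H\in\mathcal H$ and their stationary values. For $Z=\{0,1\}^n$ and $\mathcal H=\mathcal H_q$, let $g_q(n,k)$ be the supremum of the guarantee over relaxations with at most $k$ parameters satisfying (i) and (ii).

**Theorem 3.5.** *Let $q\ge2$ and $b=\lfloor q/2\rfloor$. There is $C=C(q)$ such that, for $n\ge q$ and $n^C\le k\le2^n$,*

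$$\frac14\Big(\frac{\ln k}{8n}\Big)^{b}\le g_q(n,k)\le\Big(\frac{40\ln k}{n}\Big)^{b}.$$

The lower bound is attained by comparing against a fixed random list of fewer than $k$ configurations. Thus no design improves on random search by more than a constant factor. The upper bound holds with probability at least $1-2k^{-2}$ for a random objective whose distribution depends only on $n,k,q$.

The obstruction persists under weaker smoothness, for higher-order methods, and at positive tolerance.

**Proposition 3.6.** *Let $Z=\{0,1\}^n$ and $\mathcal H=\mathcal H_2$.*

*(a) Under (i) and (ii′) alone, the guarantee is at most $4\big(1+\sqrt{8n\ln(2k)}\big)/n$.*

*(b) Suppose that $p_\theta$ is a point mass and that the probabilities are $C^{r+1}$ near $\theta$, where $r\ge2$. For some $H\in\mathcal H_2$, the value $\mathcal J_H(\theta)$ has quality $O(r\ln(nk)/n)$, and in local coordinates $\mathcal J_H(\theta+u)\ge\mathcal J_H(\theta)-O(\|u\|^{r+1})$. That is, $\theta$ is an $r$-th order local minimum in the sense of [17].*

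*(c) Suppose that $\Theta=\mathbb R^k$ and that $\mathcal J_H$ has a $\rho$-Lipschitz Hessian for all $H:Z\to[-1,1]$. Let $p_\theta(z)\ge1-\eta$ for some $z$ and $\eta\in(0,1)$, and suppose $\gamma=2\ln(20k^2/\eta)\le n/8$. Then some $H\in\mathcal H_2$ with $|H|\le1$ and range at least $1/8$ makes $\theta$ a $16\rho^{1/3}\sqrt\eta$-second-order stationary point of quality at most $\eta+4\gamma/n$.*

The impossibility results are proved in Appendix A and the matching constructions in Appendix B.

**Comparison with existing works.** The results in [2; 5; 8] analyze particular parametrizations, while Theorems 3.3–3.5 range over all of them. We also allow unbounded scores, which is essential. Under the bounds $\|\nabla\log p_\theta\|\le Q_1$ and $\|\nabla^2\log p_\theta\|\le Q_2$ of [1], the gradient and Hessian have norm at most $(Q_1+Q_1^2+Q_2)\,\mathbb E_{p_\theta}|H-H(z)|$ for each $z$. Together with (i), this makes every loss $H(z)$ a stationary value, including the worst one.

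Our results have three limits.

- They concern what stationarity certifies. They do not show that a given trajectory reaches a bad point.
- The lower bounds hold on $\mathbb R^k$ and on manifolds, but the matching constructions are only given on manifolds.
- Condition (i) cannot be dropped from Theorem 3.5. The boundary of a smooth, positively curved convex body just inside $P$ has dimension $m-1$, and all second-order stationary points of linear objectives on it are nearly optimal.

The samplers of [6] also use an approximation error to avoid the lower bound. Proposition 3.6(c) shows the cost of this route: the stationarity tolerance must shrink as the family gets closer to a point mass.

## 4 Applications

### 4.1 Discrete Hyper-parameters

Theorem 3.3 reduces the design question to counting edges.

| Configurations | Objectives | Parameters needed to be benign |
|---|---|---|
| $Z_1\times\dots\times Z_n$ | additive | $\sum_i(\lvert Z_i\rvert-1)$ |
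| $Z_1\times\dots\times Z_n$ | pairwise | $\prod_i\lvert Z_i\rvert-1$ |
| assignments of $n$ items | additive | $\sum_{j=2}^n\binom nj(j-1)!$ |
| independent sets of a matroid on $n$ elements | additive | at most $n+n^2/4$ |

In the first row, $P$ is a product of simplices. In the second, let $\operatorname{dist}$ be the Hamming distance. The pairwise objective $x\mapsto\operatorname{dist}(x,y)\operatorname{dist}(x,z)$ is minimized exactly at $y$ and $z$, so all vertices are adjacent. The third row is the degree of the assignment polytope [18]. In the fourth, every edge adds, removes or swaps one element.

The knowledge graph experiment in [1] has $5760$ configurations and uses $25$ parameters. A benign relaxation needs $18$ parameters for additive objectives. It needs $5759$ for pairwise objectives, although that class has $m=154$. For pairwise objectives on the $50$-bit feature mask in [1], it needs $2^{50}-1$.

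The last two rows show that benign relaxations and linear programs are incomparable. Assignment is a linear program in $n^2$ variables, but needs at least $(n-1)!$ parameters. Every matroid needs only $O(n^2)$ parameters, although some matroid polytopes require linear programs of exponential size [19].

### 4.2 Continuous Hyper-parameters

For continuous hyper-parameters, no finite number of parameters need suffice.

**Proposition 4.1.** *Let $Z=[0,1]^2$ and let $\mathcal H$ be the quadratic polynomials. No relaxation satisfying (ii′) is benign.*

## 5 Conclusion

Second-order stationarity in a stochastic relaxation has the strength of local search, with the number of parameters in the role of the neighborhood size. It can certify global optimality exactly when the parameter budget reaches the maximum degree of the underlying polytope. Once hyper-parameters interact in pairs, this requires a full table of probabilities, and smaller families have the worst-case rate of random search.

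## A Proofs of the Impossibility Results

### A.1 Preliminary Lemmas

**Lemma A.1.** *Let $\mathcal J:\mathbb R^k\to[-1,1]$ have a $1$-Lipschitz Hessian. Then $\|\nabla\mathcal J\|\le2$ and $\|\nabla^2\mathcal J\|\le5$. If $\mathcal J(\theta)\le\inf\mathcal J+\eta$, then $\|\nabla\mathcal J(\theta)\|\le\sqrt{10\eta}$ and $\nabla^2\mathcal J(\theta)\succeq-3\eta^{1/3}I$.*

*Proof.* For a unit vector $u$, the second-order Taylor expansions of $\mathcal J(\theta\pm tu)$ have error at most $t^3/6$. Subtracting and adding them at $t=1$ gives the first two bounds. A gradient step with step size $1/5$ lowers $\mathcal J$ by at least $\|\nabla\mathcal J\|^2/10$, which gives the third. Averaging the two expansions gives

$$0\le\eta+\tfrac{t^2}{2}u^\top\nabla^2\mathcal J(\theta)u+\tfrac{t^3}{6}.$$

Take $t=\eta^{1/3}$. ∎

By rescaling, $\inf\mathcal J_H$ is a stationary value under (ii′). This is also clear on a compact manifold. Applying it to objectives with a unique minimizer shows that **every benign relaxation satisfying (ii′) satisfies (i)**.

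**Lemma A.2.** *Assume (i) and (ii′), and let $z$ be the unique minimizer of $H_0\in\mathcal H$. There is a linear map $\mathcal A$ from $\mathcal H$ to symmetric matrices of some size $k'\le k$ such that:*

1. *$\mathcal A$ vanishes on constants, and $\mathcal A(H_0)=I$.*
2. *If $z$ minimizes $H$, then $\mathcal A(H)\succeq0$.*
3. *If $\mathcal A(H)\succeq0$, then $H(z)$ is a stationary value.*

*When $k'=0$, the condition $\mathcal A(H)\succeq0$ always holds.*

*Proof.* Choose $\theta_j$ with $p_{\theta_j}\to\delta_z$. On $\mathbb R^k$, Lemma A.1 lets us pass to a subsequence along which the gradients and Hessians of $\mathcal J_H$ converge for a basis of $\mathcal H$, and hence for all $H$. Call the limits $g(H)$ and $\mathcal A(H)$. On a compact manifold, take the derivatives at a limit point of $\theta_j$.

If $z$ minimizes $H$, then $\theta_j$ is a minimizing sequence, so $g(H)=0$ and $\mathcal A(H)\succeq0$. For any $H$ and large $\lambda$, both $\lambda H_0+H$ and $\lambda H_0-H$ are minimized at $z$. Therefore $g(H)=0$ for all $H$, which proves items 2 and 3.

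We also have $\lambda\mathcal A(H_0)\pm\mathcal A(H)\succeq0$. A vector in the kernel of $\mathcal A(H_0)$ is annihilated by the sum of these two positive semidefinite matrices. It is therefore annihilated by each of them, and so by $\mathcal A(H)$. Restrict all matrices to the orthogonal complement of this kernel, and apply a congruence that turns $\mathcal A(H_0)$ into $I$. Neither step changes which matrices are positive semidefinite. ∎

For $x\in\{0,1\}^n$, write $|x|=\sum_i x_i$. For $\sigma\in\{\pm1\}^n$, $\gamma>0$ and an integer $b\ge1$, define

$$H_\sigma(x)=\gamma^bn^{b-1}|x|-\langle\sigma,x\rangle^{2b}.\tag{4}$$

**Lemma A.3.** *For every $\sigma$, the value $H_\sigma(0)=0$ has quality at most $(4\gamma/n)^b$. For fixed $x$ and uniform $\sigma$, we have $\Pr[H_\sigma(x)<0]\le2e^{-\gamma/2}$.*

*Proof.* Let $B=(\gamma n)^b$, so $0\le\max H_\sigma\le B$. Taking $x$ to be the indicator of the larger sign class of $\sigma$ gives $\min H_\sigma\le B-(n/2)^{2b}$. If this bound is negative, the quality is at most $B/(n/2)^{2b}$. Otherwise the claim is trivial.

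Since $|x|\le n$, the inequality $H_\sigma(x)<0$ implies $\langle\sigma,x\rangle^2>\gamma|x|$. Hoeffding's inequality finishes the proof. ∎

### A.2 Theorem 3.3, Lower Bound

Take a benign relaxation and a configuration $z$ of degree $\Delta(P)$. Regard the map of Lemma A.2 as a function of $c\in\mathbb R^m$. By items 2 and 3 and benignness,

$$\{c:\mathcal A(c)\succeq0\}=\{c:z\text{ minimizes }\langle c,\phi(\cdot)\rangle\}.$$

The right side is a full-dimensional polyhedral cone with one facet for each edge at $z$. These facets lie in distinct hyperplanes. The cone is not all of $\mathbb R^m$, so $k'\ge1$.

At a boundary point of the cone, $\mathcal A(c)$ is singular, because positive definiteness is an open condition. Thus the polynomial $\det\mathcal A(c)$ vanishes on every facet, and is divisible by $\Delta(P)$ pairwise non-proportional linear forms. It is nonzero by item 1 and has degree $k'\le k$. Hence $k\ge\Delta(P)$. ∎

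### A.3 Theorem 3.4(a)

Under (ii), Lemma A.2 applies to the class of all functions on $Z$. Fix $z$. For $y\ne z$, let $A_y$ be the image of the indicator of $y$. This indicator is minimized at $z$, so $A_y\succeq0$. The tensor

$$\sum_{y\ne z}(\phi(y)-\phi(z))\otimes A_y$$

lies in a space of dimension at most $mk(k+1)/2$. By Carathéodory's theorem for cones, it equals $\sum_{y\in N(z)}w_y(\phi(y)-\phi(z))\otimes A_y$ for some weights $w_y\ge0$ and some set $N(z)$ of at most that size. Contracting with $c$ gives, for every $H\in\mathcal H$,

$$\mathcal A(H)=\sum_{y\in N(z)}w_y\,(H(y)-H(z))\,A_y.$$

If $z$ is a local optimum, this matrix is positive semidefinite, so $H(z)$ is a stationary value. ∎

### A.4 Theorem 3.5, Upper Bound

For large $C$ we have $m\le k$, so Theorem 3.4(a) gives $|N(0)|\le k^3$. Use (4) with $\gamma=10\ln k$. By Lemma A.3, the configuration $0$ is a local optimum with probability at least $1-2k^{-2}$. Its loss is then a stationary value of quality at most $(40\ln k/n)^b$. ∎

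### A.5 Proposition 3.6

We use (4) with $b=1$. In (b) and (c), flipping bits lets us assume that the given configuration is $0$.

**(a)** Apply Lemma A.2 with $z=0$ and $H_0(x)=|x|$. Write

$$\langle\sigma,x\rangle^2=|x|+\sum_i\sigma_ih_i(x),\qquad h_i(x)=2x_i\sum_{j<i}\sigma_jx_j.$$

Since $|h_i(x)|\le2|x|$, the matrix $B_i=\mathcal A(h_i)$ has norm at most $2$. It depends only on $\sigma_1,\dots,\sigma_{i-1}$. Following [20], apply the Golden–Thompson inequality to one sign at a time, starting from the last. For $\lambda>0$ this gives

$$\mathbb E\operatorname{tr}\exp\Big(\lambda\sum_i\sigma_iB_i\Big)\le k\cosh(2\lambda)^n\le ke^{2n\lambda^2}.$$

So $\Pr[\lambda_{\max}(\sum_i\sigma_iB_i)\ge t]\le ke^{-t^2/(8n)}$. With $\gamma=1+\sqrt{8n\ln(2k)}$, some $\sigma$ therefore has $\mathcal A(H_\sigma)\succeq0$. Apply Lemmas A.2 and A.3.

**(b)** Let $T_y$ be the Taylor polynomial of degree $r$ of $u\mapsto p_{\theta+u}(y)$. Apply Carathéodory's theorem to $\sum_{y\ne0}(\phi(y)-\phi(0))\otimes T_y$. We obtain a set $N$ with $|N|\le m\binom{k+r}{r}$ and weights $w_y\ge0$ such that, for all $H\in\mathcal H_2$,

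$$\mathcal J_H(\theta+u)-H(0)=\sum_{y\in N}w_y(H(y)-H(0))\,p_{\theta+u}(y)+O(\|u\|^{r+1}).$$

Take $\gamma=2\ln\big(4m\binom{k+r}{r}\big)=O(r\ln(nk))$. By Lemma A.3, some $H_\sigma$ is nonnegative on $N$. It has both required properties.

**(c)** Rescale $\theta$ so that $\rho=1$. Let $H=H_\sigma/n^2$. Then $|H|\le1$ and $\min H\le-1/8$. Write $H=H_+-H_-$ for its positive and negative parts.

Lemma A.1, applied to sign functions on $Z$, gives $\sum_y|\partial p_\theta(y)|\le5$ for each partial derivative $\partial$ of order one or two. There are at most $2k^2$ such derivatives, so Lemma A.3 gives

$$\mathbb E_\sigma\sum_\partial|\partial\mathcal J_{H_-}(\theta)|\le20k^2e^{-\gamma/2}=\eta.$$

Fix a $\sigma$ for which the sum is at most $\eta$. We also have $\mathcal J_{H_+}\ge0$ everywhere and $\mathcal J_{H_+}(\theta)\le\eta$. Lemma A.1 now yields

$$\|\nabla\mathcal J_H(\theta)\|\le5\sqrt\eta,\qquad\nabla^2\mathcal J_H(\theta)\succeq-4\eta^{1/3}I.$$

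Thus $\theta$ is $16\sqrt\eta$-second-order stationary. Its quality is the $p_\theta$-average of the qualities of configurations, which is at most $\eta+4\gamma/n$. ∎

### A.6 Proposition 4.1

The argument is an instance of the fact that all faces of a spectrahedron are exposed [21]. Write $(x,y)$ for a configuration, and suppose the relaxation is benign. Then $\mathcal J_{x^2+y^2}(\theta_j)\to0$ along some sequence. This is also a minimizing sequence for $x^2$, $xy$, $y^2$ and every $(tx-y)^2$.

As in Lemma A.2, after passing to a subsequence, the gradients for $x^2,xy,y^2$ tend to zero and their Hessians tend to matrices $A,B,C\succeq0$. Moreover, $t^2A-2tB+C\succeq0$ for all $t$.

If $Cu=0$, letting $t\downarrow0$ gives $u^\top Bu\le0$, so $Bu=0$. Hence $B\preceq\lambda C$ for some $\lambda\ge1$. The objective $\lambda y^2-xy$ then has stationary value $0$, although it is negative at $(1,1/(2\lambda))$. This is a contradiction. ∎

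## B Proofs for the Construction

### B.1 Preliminary Lemmas

**Lemma B.1.** *Profiles satisfying (P1)–(P3) exist.*

*Proof.* Take a random variable $\hat X$ whose density is smooth and positive exactly on $(x_0,1/2)$, with mean $1/16$ and $\Pr[\hat X>1/4]\le\kappa$. This is achieved by placing almost all the mass near $1/16$.

Take two smooth probability densities with mean $0.45$. Let the first be positive exactly on $(0.4,2/3)$, and let the second have compact support in $(0.4,0.5)$. Add a small positive multiple of the first minus the second to the density of $\hat X$. The result is the density of a variable $X$ with mean $1/16$. It is positive exactly on $(x_0,2/3)$ and is unchanged on $[0,1/3]$.

Set $\tau(x)=\mathbb E(X-x)_+$ and $\hat\tau(x)=\mathbb E(\hat X-x)_+$. Their first derivatives are minus the tail probabilities, and their second derivatives are the densities. The three properties follow. ∎

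**Lemma B.2.** *Equations (1)–(3) define a $C^\infty$ relaxation on a compact $k$-dimensional manifold without boundary. Every point mass is attained.*

*Proof.* Each $f_i'$ is positive on $[0,1/3)$, so (1) defines a smooth hypersurface. Concavity gives $f(x)\ge3x/2$ on $[0,2/3]$. The occupied ports therefore carry total weight at most $2/3$, and $p_u$ is a distribution. In (2), the weight removed from either endpoint is at most $1/16$, so $p_{s,\omega}$ is also a distribution.

Suppose $s=u_i^2>1/4$ in (1). Then port $i$ is occupied, and

$$\sum_{j\ne i}f_j(u_j^2)=16\tau(s)\le16x_0.$$

Hence every other $u_j^2$ is at most $x_0$, where $f_j$ is linear, and the constraint becomes $\sum_{j\ne i}u_j^2=\tau(s)$. The sets $\{\pm u_i>1/2\}$ are thus pairwise disjoint, and (3) is a diffeomorphism onto one of them. For $s<1/3$ we have $\tau_j(s)=\tau(s)$ and $\tau_j(1-s)=0$, so (1) and (2) agree there.

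The glued space is obtained from the compact pieces $\{\max_i u_i^2\le0.3\}$ and $\{0.3\le s\le0.7\}$ by matching their boundary components along smooth collars. It is therefore a compact manifold without boundary, and we give it any Riemannian metric. Finally, setting one idle coordinate to $1/4$ and all other coordinates to zero gives $\delta_v$. ∎

**Lemma B.3.** *At a second-order stationary point in the piece of $v$, we have $\mathcal J_H=H(v)$, and no neighbor of $v$ has smaller loss.*

*Proof.* Put $a_i=H(v_i)-H(v)$, so that $\mathcal J_H=H(v)+\sum_i a_iu_i^2$. There is a Lagrange multiplier $\lambda$ with $u_i(a_i+\lambda f_i'(u_i^2))=0$ for all $i$. The Hessian of the Lagrangian is positive semidefinite on the tangent space. It is diagonal, with entries

$$2\big(a_i+\lambda f_i'(u_i^2)\big)+4\lambda u_i^2f_i''(u_i^2).\tag{5}$$

When $u_i=0$, the $i$-th coordinate direction is tangent. Consider an idle port, for which $a_i=0$. If $u_i\ne0$, then $\lambda=0$. If $u_i=0$, then (5) gives $\lambda\ge0$.

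Suppose $\lambda>0$. All idle coordinates then vanish, and the numbers $f(u_i^2)$ over occupied ports sum to $1$. Each is less than $1$, so at least two are nonzero. The largest is at least $1/k>f(x_0)$, so $f''(u_i^2)<0$ for its index $i$.

Choose $j\ne i$ with $u_j\ne0$. The entry (5) is negative for $i$ and nonpositive for $j$. The $(i,j)$-plane contains a tangent vector with both components nonzero. This is a direction of negative curvature, a contradiction.

Thus $\lambda=0$. We get $a_i=0$ when $u_i\ne0$, and $a_i\ge0$ when $u_i=0$. ∎

On a tube from $v$ to $v'$, put

$$d=H(v')-H(v),\qquad a_j=H(v_j)-H(v),\qquad a'_j=H(v'_j)-H(v').$$

Then

$$\mathcal J_H=H(v)+sd+\sum_j\omega_j^2F_j(s),\qquad F_j(s)=\tau_j(s)a_j+\tau_j(1-s)a'_j.$$

**Lemma B.4.** *Suppose that some pair consists of two idle ports, and that each pair has one of the following types:*

1. *At least one of its ports is idle.*
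2. *Its profile is $\hat\tau$.*
3. *Its profile is $\tau$, and $a'_j=\alpha a_j+\beta d$ with $\alpha>0$ and $\kappa|\beta|<\min(1,\alpha)$.*

*Then, at a second-order stationary point in the tube, $d=0$, $\mathcal J_H=H(v)$, and $F_l(s)\ge0$ for every $l$.*

*Proof.* A second-order stationary point of a quadratic form on a sphere is a global minimizer. So $\omega$ is supported on indices that minimize $F_l(s)$. The idle pair shows that this minimum is at most $0$.

Let $j\ne l$ be in the support. Rotating $\omega$ in the $(j,l)$-plane leaves $\mathcal J_H$ unchanged at this $s$. Since the Hessian is positive semidefinite, the mixed derivative in the rotation angle and $s$ must vanish. That derivative is $\pm2\omega_j\omega_l(F_j'(s)-F_l'(s))$. Thus $F_j'(s)$ is the same for all $j$ in the support.

The conditions $\partial_s\mathcal J_H=0$ and $\partial_s^2\mathcal J_H\ge0$ now give one index $j$ with

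$$F_j(s)=\min_lF_l(s)\le0,\qquad d+F_j'(s)=0,\qquad F_j''(s)\ge0.\tag{6}$$

It suffices to show that $F_j(s)=F_j'(s)=0$.

For types 1 and 2, at most one of the two terms of $F_j$ has a nonzero value or derivative at $s$. Suppose there is such a term. By (P2), its profile and the second derivative of its profile are both positive. Then (6) forces its coefficient to be both nonpositive and nonnegative, which is a contradiction.

For type 3, (P3) and (6) give $|d|\le\kappa(|a_j|+|a'_j|)$. Suppose that $a_j$ and $a'_j$ are not both zero. If $a_ja'_j\le0$, then

$$\min(1,\alpha)(|a_j|+|a'_j|)\le|a'_j-\alpha a_j|=|\beta d|\le\kappa|\beta|(|a_j|+|a'_j|),$$

which is impossible. So they have the same strict sign. At least one of $s$ and $1-s$ is less than $2/3$. Hence $F_j(s)>0$ if both are positive, and $F_j''(s)<0$ if both are negative. Either case contradicts (6). Therefore $a_j=a'_j=0$. ∎

### B.2 Proofs of the Theorems

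**Theorem 3.3, upper bound.** Use the edge graph of $P$, with $k=\Delta(P)$. Fix an edge $vv'$.

Each two-dimensional face containing $vv'$ has exactly one other edge at $v$ and one other edge at $v'$. Pair their ports and give the pair the profile $\tau$. Distinct faces use distinct ports. The two edges point to the same side of $vv'$ within the face, so

$$\phi(v'_j)-\phi(v')=\alpha\big(\phi(v_j)-\phi(v)\big)+\beta\big(\phi(v')-\phi(v)\big)$$

for some $\alpha>0$ and $\beta\in\mathbb R$. There are finitely many such pairs in the whole construction. For small enough $\kappa$, all of them have type 3 for every $H\in\mathcal H$.

Each vertex has an idle port, so we can next pair two idle ports. Pair the remaining ports arbitrarily and give them the profile $\hat\tau$. Lemma B.4 now applies to every tube.

At a second-order stationary point in a vertex piece, Lemma B.3 gives a vertex with no improving edge. Such a vertex minimizes the linear objective over $P$.

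At a second-order stationary point in a tube, Lemma B.4 gives $d=0$. For each pair coming from a face, it also gives

$$0\le F_j(s)=\big(\tau(s)+\alpha\tau(1-s)\big)a_j,$$

so $a_j\ge0$. The cone of feasible directions at the midpoint of an edge is generated by the line of the edge and the two-dimensional faces containing it. The objective is nonnegative on these generators, so the edge is optimal.

In both cases $\mathcal J_H=H(v)=\min H$. The relaxation is benign. ∎

**Theorem 3.4(b).** First take any labeled multigraph of maximum degree at most $D'$, and set $k=2D'-1$. On each edge, pair the other occupied ports of each endpoint with idle ports of the opposite endpoint. This uses at most $2D'-2$ pairs. The remaining pairs, of which there is at least one, consist of idle ports. Give all pairs the profile $\tau$. They all have type 1.

Consider a second-order stationary point in a tube. By symmetry, assume $s\le1/2$, so $\tau(s)>0$. Lemma B.4 gives $d=0$ and $\tau(s)a_j\ge0$ for every other occupied port of $v$. Together with Lemma B.3, this shows that every stationary value is the loss of a vertex with no better neighbor.

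Conversely, if $v$ has no better neighbor, then $\mathcal J_H\ge H(v)$ on its piece, so $H(v)$ is a stationary value. Taking $D'=D$ proves the symmetric case.

In general, a configuration may belong to many neighborhoods, so we make copies of it. Let $M_{zy}=1$ if $y\in N(z)$, and $M_{zy}=0$ otherwise. The row sums are at most $D$. Hence

$$w^\top=\mathbf 1^\top\big(I-M/(D+1)\big)^{-1}$$

is a positive rational vector with $w^\top M\le(D+1)w^\top$. Scale it to be integral, and make $w_z$ copies of each $z$.

From each copy of $z$, draw one edge to a copy of each $y\in N(z)$. By the inequality, these edges can be distributed so that each copy receives at most $D+1$. The resulting multigraph has maximum degree at most $D'=2D+1$. A vertex with no better neighbor is labeled by a local optimum. The first part of the proof now applies with $k=4D+1$. ∎

**Theorem 3.5, lower bound.** Put

$$t_0=\sqrt{\frac{\ln k}{2n}},\qquad\beta=\frac14\Big(\frac{t_0}{2}\Big)^{2b}=\frac14\Big(\frac{\ln k}{8n}\Big)^b.$$

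Fix a nonconstant $H\in\mathcal H_q$. Let $\nu_t$ be the distribution in which each bit independently agrees with a fixed minimizer with probability $(1+t)/2$. The mean quality $G(t)$ under $\nu_t$ is a polynomial of degree at most $q$. It is nonnegative on $[-1,1]$, and $G(1)=1$.

The even part of $G$ has degree at most $2b$ and is at least $1/2$ at $t=1$. By Chebyshev's extremal inequality, a polynomial of degree at most $2b$ that is bounded in absolute value by $B$ on $[-t_0,t_0]$ is bounded by $B(2/t_0)^{2b}$ at $1$. So $G(t)\ge2\beta$ for some $|t|\le t_0$.

Let $S_H$ be the set of configurations of quality at least $\beta$. Then $\nu_t(S_H)\ge\beta$. The density of $\nu_t$ with respect to the uniform distribution $\nu_0$ has second moment $(1+t^2)^n\le\sqrt k$. By Cauchy–Schwarz,

$$\nu_0(S_H)\ge\beta^2/\sqrt k.$$

Each $S_H$ is cut out by a halfspace from $2^n$ points in $\mathbb R^m$, so there are at most $2^{nm+1}$ such sets [22]. Draw a list $L$ of $D=\lfloor(k-1)/4\rfloor$ independent uniform configurations. The probability that it misses some $S_H$ is at most

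$$2^{nm+1}\exp\big(-D\beta^2/\sqrt k\big).$$

This is less than $1$ when $k\ge n^C$ and $C=C(q)$ is large enough.

Fix a list that meets every $S_H$, and put $N(z)=L\setminus\{z\}$. Every local optimum then has quality at least $\beta$. Theorem 3.4(b) gives a relaxation with $4D+1\le k$ parameters whose guarantee is at least $\beta$. ∎
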